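# The Error Floor of Sparse Online Koopman Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Sanjari, Dahlin, Koppel and Bose learn the Koopman operator of a Markov chain from one trajectory by sparse stochastic operator gradient descent (SOGD). Their finite-time guarantees require the step-size $\eta$ to be small compared with $\lambda/\tau$, where $\lambda$ is the regularization parameter and $\tau$ the mixing time. We determine how far this theory can be improved for constant step-sizes. Let $\beta$ be the regularity of the operator. For sparsification budgets below an explicit threshold, the worst-case limiting mean-square error has exact order
$$(\lambda^\beta+\eta)\,\min\{(1+\eta\tau)^2,\ 1/\lambda\}.$$
Mixing therefore leaves the floor unchanged until $\eta\approx1/\tau$ and enters quadratically afterwards. With the best regularization, the floor vanishes if and only if $\eta=o(\tau^{-2/3})$. For reversible chains the critical step-size is $\tau^{-1/2}$, up to a logarithm. We also obtain the exact order in intermediate norms and show that the budget threshold is sharp when $\eta\tau\le1$.

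**Key words.** Koopman operator, reproducing kernel Hilbert space, stochastic approximation, mixing time, lower bounds

## 1. Introduction

The operator-theoretic study of dynamics goes back to Koopman [9]. For a Markov chain with transition kernel $P$, its central object is the linear map
$$(Kg)(x)=\int g(x^+)\,P(dx^+|x).$$
Restricted to a reproducing kernel Hilbert space (RKHS), $K$ can be estimated by regression. Batch estimators are well understood for independent samples [10, 12], and have also been analyzed along a trajectory [8].

Hou et al. [6] replace the batch computation by a stochastic gradient recursion with an online sparsification rule. They allow $K$ to map the RKHS into a larger intermediate space. For a constant step-size, their bound is a decaying transient plus a floor. The floor contains a constant due to mis-specification and a term proportional to $\eta\tau$, up to a logarithm. Their proof requires $\eta\tau\lesssim\lambda$ and a sparsification budget of order at most $\eta^2$. They ask whether their bounds are tight and how the method compares with batch estimation. The step-size restriction matters because $\tau$ is usually unknown, and is very large for metastable systems.

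Analyses of Markovian stochastic approximation commonly take $\eta\tau$ small or let the step-size vanish [13, 18]. The bias of a constant step-size is then of first order in $\eta$ [2, 7, 11], and the lower bounds of [2, 5, 14] are linear in $\tau$. For martingale noise, [16] recovers the rates of independent sampling when the input covariance is nondegenerate conditionally on the past. None of these results describes the floor for $\eta\tau\gg1$.

The closest ideas in that regime come from adaptive filtering. A large gain is known to slow down learning from a slowly rotating input [17], and disturbances can make poorly excited parameters drift [15]. Our examples use both effects, along with the contrast between ballistic and diffusive motion familiar from [4]. The additional ingredient is specific to dynamics: the noise in one regression target is part of the next input, and a chain can turn that noise into a systematic drift.

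### 1.1. Our Contributions

- We prove matching upper and lower bounds on the error floor, jointly in $\eta$, $\lambda$ and $\tau$. They hold in every norm between $L_2$ and the norm used in [6].
- We identify the critical step-size $\tau^{-2/3}$. Above it, the operator error can be arbitrarily large while the excess prediction error along the trajectory is arbitrarily small. Averaging the iterates does not help.
- For reversible chains, we identify the critical step-size $\tau^{-1/2}$ up to a logarithm. The upper bound uses an operator entropy as a Lyapunov function.
- We determine the exact contribution of sparsification to the $L_2$ floor when $\eta\tau\le1$.

## 2. RKHS Preliminaries

Let $\kappa$ be a measurable kernel on a standard Borel space $\mathbb X$, with separable RKHS $\mathcal H$ and feature map $\phi$. Let $\rho$ be the invariant measure of $P$. The conditional mean embedding is $\mu(x)=\int\phi(x^+)P(dx^+|x)$, so that $Kg=\langle g,\mu(\cdot)\rangle$ for $g\in\mathcal H$.

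Let $T$ be the integral operator of $\kappa$ on $L_2(\rho)$, with positive eigenvalues $\sigma_i$ and orthonormal eigenfunctions $e_i$. For a scalar or $\mathcal H$-valued function $F=\sum_iF_ie_i$, put
$$\|F\|_\alpha^2=\sum_i\sigma_i^{-\alpha}\|F_i\|^2,\qquad 0\le\alpha<1.$$
For a Hilbert–Schmidt (HS) operator $U$ on $\mathcal H$, write $U\phi$ for the function $x\mapsto U\phi(x)$. In the notation of [6], the error of the Koopman estimate $U^*$ is
$$\|[U^*]-K\|_{\mathrm{HS}(\mathcal H,[\mathcal H]^\alpha)}=\|U\phi-\mu\|_\alpha .$$
Unmarked norms and inner products of operators are Hilbert–Schmidt. Hölder's inequality gives
$$\|U\phi\|_\alpha\le\|U\phi\|_0^{1-\alpha}\|U\|^\alpha,\qquad \|f\|_\alpha\le\|f\|_0^{1-\alpha}\|f\|_{\mathcal H}^\alpha. \tag{2.1}$$

We use the assumptions of [6] on the kernel and the chain, with normalized constants. Fix $\beta\in(0,1)$ and an integer $\tau\ge1$.

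**Assumption 1.** $\kappa(x,x)\le1$ for all $x$.

**Assumption 2.** $\|\mu\|_\beta\le1$.

**Assumption 3.** $\sup_x\|P^\tau(\cdot|x)-\rho\|_{\rm TV}\le1/4$.

By submultiplicativity, the distance in Assumption 3 is at most $2^{-k}$ after $k\tau$ steps. Throughout, $\alpha\in[0,\beta]$, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$. For a random element we write $\|\cdot\|_{\mathbb P}=(\mathbb E\|\cdot\|^2)^{1/2}$.

## 3. The Sparse Online Algorithm and Its Error Floor

Fix $\eta\in(0,1/4]$, $\lambda\in(0,1]$ and $\delta\in[0,1]$. Let $(X_t)$ be a trajectory with natural filtration $(\mathcal F_t)$, and put $\phi_t=\phi(X_t)$.

The algorithm of [6] keeps an estimate $U_t$ and the spans $V_t,W_t$ of the stored inputs and outputs. All three are initially zero. Let $Q_V$ be the orthogonal projection onto $V$, and let $\Pi_tU=Q_{W_t}UQ_{V_t}$. At time $t$, the algorithm forms
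$$\widetilde U=U_t+\eta G_t,\qquad G_t=(\phi_{t+1}-U_t\phi_t)\otimes\phi_t-\lambda U_t .$$
If $\|\widetilde U-\Pi_t\widetilde U\|\le\varepsilon_t$, the spans are unchanged. Otherwise, $\phi_t$ is added to $V_t$ and $\phi_{t+1}$ to $W_t$. In both cases $U_{t+1}=\Pi_{t+1}\widetilde U$.

As in [6], the budgets are constrained only from above. We require $0\le\varepsilon_t\le\eta\delta$, so the choice made there corresponds to $\delta=O(\eta)$. Zero budgets give plain SOGD. Define the *error floor*
$$\mathcal E_\alpha=\sup\ \limsup_{t\to\infty}\mathbb E\|U_t\phi-\mu\|_\alpha^2 .$$
The supremum runs over kernels and chains satisfying Assumptions 1–3, initial laws, and admissible budgets. Let $\mathcal E_\alpha^{\rm rev}$ be the same supremum over reversible chains.

For $u,v$ in the unit ball of $\mathcal H$, set
$$\mathcal M_{u,v}(U)=(1-\eta\lambda)U+\eta(v-Uu)\otimes u .$$
Since $\Pi_{t+1}U_t=U_t$, the algorithm reads
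$$U_{t+1}=\mathcal M_{u_t,v_t}(U_t),\qquad u_t=Q_{V_{t+1}}\phi_t,\quad v_t=Q_{W_{t+1}}\phi_{t+1}. \tag{3.1}$$
We call (3.1) *frozen* when the spans are replaced by fixed closed subspaces $V,W$, with associated projection $\Pi$. The next lemma is proved in Appendix A.

**Lemma 3.1.** Let $\mathbb B=\{U:\|U\|^2\le1/\lambda\}$.

(a) Each $\mathcal M_{u,v}$ is a $(1-\eta\lambda)$-contraction that preserves $\mathbb B$.

(b) Along a two-sided stationary trajectory, the frozen recursion has an adapted stationary solution in $\mathbb B\cap\operatorname{ran}\Pi$.

(c) Let $F(x,x^+,U)$ be bounded and uniformly Lipschitz in $U\in\mathbb B$. For the frozen recursion started from any state and any point of $\mathbb B$, $\mathbb EF(X_t,X_{t+1},U_t)$ converges to its stationary value.

## 4. Steady-State Analysis with Trajectory-Based Sampling

The results involve the quantities
$$\omega^2=\lambda^\beta+\eta+\delta^{2\beta/(1+\beta)},\qquad \Lambda=\log(e/\lambda),$$
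$$A=\min\{(1+\eta\tau)^2,1/\lambda\},\qquad A_{\rm rev}=\min\{1+\eta\tau,1/\lambda\}.$$

### 4.1. Upper Bounds

The next three lemmas assume Assumptions 1–3 and concern a stationary frozen solution with $\|(I-\Pi)G_0\|_{\mathbb P}\le\delta$. In them, $\delta$ may be any nonnegative number. All proofs for this subsection are in Appendix B.

Put $\nu=\max\{\lambda,\delta^{2/(1+\beta)}\}$, and let $Z$ be the minimizer of $\|U\phi-\mu\|_0^2+\nu\|U\|^2$. Define
$$\Delta_t=U_t-Z,\qquad h_t=\mu(X_t)-U_t\phi_t .$$

The first lemma adapts the classical energy inequality for gradient descent [3]. It does not involve $\tau$.

**Lemma 4.1.** We have
$$\mathbb E\|h_0\|^2+\mathbb E\|\Delta_0\phi_0\|^2+\lambda\mathbb E\|U_0\|^2+\lambda\mathbb E\|\Delta_0\|^2+\eta\mathbb E\|G_0\|^2\lesssim\omega^2 .$$

This controls the estimate at the state that the chain currently occupies. Mixing enters when we evaluate it at an independent state.

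**Lemma 4.2.** $\mathbb E\|\Delta_0\phi\|_0^2\lesssim(1+\eta\tau)^2\omega^2$.

**Lemma 4.3.** If $P$ is reversible, then $\mathbb E\|\Delta_0\phi\|_0^2\lesssim(1+\eta\tau\Lambda)\,\omega^2$.

The spans kept by the algorithm increase to a limit, which lets us transfer these estimates to the actual iterates.

**Theorem 4.4.** The error floors satisfy
$$\mathcal E_\alpha\lesssim\omega^2\lambda^{-\alpha}A^{1-\alpha},\qquad \mathcal E_\alpha^{\rm rev}\lesssim\omega^2\lambda^{-\alpha}\min\{1+\eta\tau\Lambda,1/\lambda\}^{1-\alpha}.$$
Moreover, under Assumptions 1–3, $\limsup_t\mathbb E\|U_t\phi_t-\mu(X_t)\|^2\lesssim\omega^2$.

### 4.2. Lower Bounds

Our main result shows that the amplification factors are attained. It is proved in Appendix C.

**Theorem 4.5.** The error floors satisfy
$$\mathcal E_\alpha\gtrsim(\lambda^\beta+\eta)\lambda^{-\alpha}A^{1-\alpha}+\delta^{2(\beta-\alpha)/(1+\beta)},$$
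$$\mathcal E^{\rm rev}_\alpha\gtrsim(\lambda^\beta+\eta)\lambda^{-\alpha}A_{\rm rev}^{1-\alpha}+\delta^{2(\beta-\alpha)/(1+\beta)} .$$
Finite-state chains attain these bounds. When $A$, respectively $A_{\rm rev}$, exceeds a constant depending on $\beta$, the first term is attained by the squared bias $\lim_t\|(\mathbb EU_t)\phi-\mu\|_\alpha^2$ of plain SOGD. It then also bounds from below the limiting error of the averaged iterates.

The construction combines a fast chain with a slow one. The fast chain leaves a predictable component of size $(\lambda^\beta+\eta)^{1/2}$ in the residual. A feature of amplitude of order $\sqrt\lambda$ carries that component, so its coefficient grows to the largest order allowed by Lemma 4.1.

The slow chain rotates this feature into a strong one. The iterate follows the rotation, and the large coefficient never shows at the current state. At an independent state, it shows in proportion to the difference in angle. Without damping the coefficient, a general chain can turn by about $\sqrt\lambda\,\eta\tau$ in $\tau$ steps. The reversible example turns by about $\sqrt{\lambda\eta\tau}$.

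### 4.3. Critical Step-Sizes and Budgets

The first corollary is immediate from Theorems 4.4 and 4.5.

**Corollary 4.6.** (a) If $\delta^{2\beta/(1+\beta)}\lesssim\lambda^\beta+\eta$, then
$$\mathcal E_\alpha\asymp(\lambda^\beta+\eta)\,\lambda^{-\alpha}\min\{(1+\eta\tau)^2,1/\lambda\}^{1-\alpha}.$$

(b) If $\eta\tau\le1$, then $\mathcal E_0\asymp\lambda^\beta+\eta+\delta^{2\beta/(1+\beta)}$ for every $\delta\in[0,1]$.

The regime of [6] has $\delta\lesssim\eta\lesssim\lambda$ and falls under (a). In the norm used there, (a) reads $\mathcal E_\beta\asymp(1+\eta\lambda^{-\beta})A^{1-\beta}$. The constant term in their bound therefore cannot be removed. Under the budget condition in (a), this floor stays bounded as $\lambda\to0$ exactly when $\eta=O(\lambda^\beta)$ and $\eta\tau=O(1)$.

By (b), when $\eta\tau\le1$ the budget can be raised to order $\eta(\lambda^\beta+\eta)^{(1+\beta)/(2\beta)}$ without changing the order of the $L_2$ floor, and no further.

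**Corollary 4.7.** With the best regularization and budget,
$$\inf_{\lambda,\delta}\mathcal E_0\asymp\min\{1,\ \eta+\eta^3\tau^2\},$$
$$\min\{1,\ \eta+\eta^2\tau\}\lesssim\inf_{\lambda,\delta}\mathcal E_0^{\rm rev}\lesssim\min\{1,\ \eta+\eta^2\tau\log(1/\eta)\}.$$

*Proof.* For the upper bounds, take $\delta=0$ and either $\lambda=\eta^{1/\beta}$ or $\lambda=1$. For the lower bound, $(\lambda^\beta+\eta)A$ is at least $\lambda^{\beta-1}\ge1$ if $A=1/\lambda$, and at least $\eta(1+\eta\tau)^2$ otherwise. The same argument applies to $A_{\rm rev}$. ∎

For an illustration, take $\eta=\tau^{-1/2}$, $\lambda=\tau^{-1/\beta}$ and $\delta=0$, with $\tau$ large. The excess prediction error along the trajectory is $O(\tau^{-1/2})$, while $\mathcal E_0\asymp\tau^{1/2}$. The zero operator has error at most one.

## 5. Discussions and Conclusions

These results determine the order of the floor in the constant step-size theory of [6], and give a comparison with batch learning. For fixed $\lambda$, the batch ridge estimator converges to the population ridge solution by the ergodic theorem. Its floor is at most $\lambda^{\beta-\alpha}$ for every $\tau$, by (B.1). As $\lambda\to0$, plain SOGD matches that order exactly when $\eta\lesssim\min\{\lambda^\beta,1/\tau\}$.

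The term $\eta^3\tau^2$ is due to the feedback of noise into the inputs. Suppose instead that the noise were centered, bounded by one, independent over time and independent of all inputs. Put $R_t=(1-\eta\lambda)I-\eta\phi_t\otimes\phi_t$. Given the inputs, the covariance of the noise contribution would satisfy $\Gamma_{t+1}\preceq R_t\Gamma_tR_t+\eta(I-R_t^2)$. Hence $\Gamma_t\preceq\eta I$, whatever the mixing time.

Three questions remain open. The reversible bounds differ by a logarithm. We have not shown that the sparsification term is itself amplified by $A$. Finally, our worst-case kernels and chains depend on $(\eta,\lambda,\tau)$, and the floor for a prescribed kernel may be smaller.

## Appendix A. Proof of Lemma 3.1

The linear part of $\mathcal M_{u,v}$ is right multiplication by $(1-\eta\lambda)I-\eta u\otimes u$, which lies between $0$ and $(1-\eta\lambda)I$. This gives the contraction.

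Put $r=v-Uu$ and $\tilde\eta=\eta/(1-\eta\lambda)\le1$. Then
$$\|U+\tilde\eta\,r\otimes u\|^2\le\|U\|^2+\tilde\eta\big(2\langle Uu,r\rangle+\|r\|^2\big)=\|U\|^2+\tilde\eta\big(\|v\|^2-\|Uu\|^2\big).$$
Multiplying by $(1-\eta\lambda)^2$ yields $\|\mathcal M_{u,v}(U)\|^2\le(1-\eta\lambda)\|U\|^2+\eta$, which proves (a).

For (b), start the recursion from zero at time $-k$ and let $k\to\infty$.

For (c), replace $U_t$ by the run started from zero at time $t-k$. This changes it by at most $(1-\eta\lambda)^k\lambda^{-1/2}$. The resulting value of $F$ depends only on $(X_{t-k},\dots,X_{t+1})$, whose law converges in total variation to the stationary one. Let $t\to\infty$ and then $k\to\infty$. ∎

## Appendix B. Proofs of Results in Section 4.1

If $\mu=\sum_i\mu_ie_i$, then $Z\phi=\sum_i\frac{\sigma_i}{\sigma_i+\nu}\mu_ie_i$ and $\|Z\|^2=\sum_i\frac{\sigma_i}{(\sigma_i+\nu)^2}\|\mu_i\|^2$. Assumption 2 gives the standard bounds (see [12])
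$$\|Z\phi-\mu\|_\alpha^2\le\nu^{\beta-\alpha},\qquad\|Z\|^2\le\nu^{\beta-1}. \tag{B.1}$$
By the choice of $\nu$,
$$\max\{\lambda\|Z\|^2,\ \delta\|Z\|\}\le\nu^\beta\le\omega^2,\qquad \|\Delta_t\|^2\le4/\lambda. \tag{B.2}$$
The stationary solution satisfies
$$\Delta_{t+1}=\Delta_t+\eta\Pi G_t,\qquad G_t=(\xi_{t+1}+h_t)\otimes\phi_t-\lambda U_t, \tag{B.3}$$
where $\xi_{t+1}=\phi_{t+1}-\mu(X_t)$ is a martingale difference with $\mathbb E\|\xi_{t+1}\|^2\le1$.

### B.1. Proof of Lemma 4.1

Stationarity of $\mathbb E\|\Delta_t\|^2$ gives
$$0=2\mathbb E\langle\Delta_0,\Pi G_0\rangle+\eta\mathbb E\|\Pi G_0\|^2 .$$
Since $\Pi U_0=U_0$, we have $\langle\Delta_0,\Pi G_0\rangle=\langle\Delta_0,G_0\rangle+\langle Z,(I-\Pi)G_0\rangle$. The last term has expectation at most $\delta\|Z\|$.

Next, $\Delta_0\phi_0+h_0=\mu(X_0)-Z\phi_0$. Therefore
$$
\begin{aligned}
2\mathbb E\langle\Delta_0,G_0\rangle&=2\mathbb E\langle\Delta_0\phi_0,h_0\rangle-2\lambda\mathbb E\langle\Delta_0,U_0\rangle\\
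&=\|\mu-Z\phi\|_0^2+\lambda\|Z\|^2-\mathcal S,
\end{aligned}
$$
where $\mathcal S$ is the sum of the first four terms in the lemma. By (B.1) and (B.2), $\mathcal S\le4\nu^\beta+\eta\mathbb E\|G_0\|^2$. By (B.3), $\mathbb E\|G_0\|^2\le1+2\mathcal S$. Since $\eta\le1/4$, we obtain $\mathcal S\le8\nu^\beta+2\eta$, and the lemma follows. ∎

### B.2. Proof of Lemma 4.2

Let $D=\|\Delta_0-\Delta_{-\tau}\|_{\mathbb P}$. By (B.3), orthogonality of martingale differences and Lemma 4.1,
$$D\le\eta\sqrt\tau+\eta\tau\big(\|h_0\|_{\mathbb P}+\lambda\|U_0\|_{\mathbb P}\big)\lesssim(1+\eta\tau)\,\omega .$$

Put $a_k=\|\Delta_0\phi_{k\tau}\|_{\mathbb P}$ and $a_\infty^2=\mathbb E\|\Delta_0\phi\|_0^2$. Boundedness and mixing give $a_k\to a_\infty$. By stationarity, $a_{k+1}=\|\Delta_{-\tau}\phi_{k\tau}\|_{\mathbb P}$, so $a_k\le a_0+kD$.

The $\mathcal F_0$-measurable function $J(x)=\|\Delta_{-\tau}\phi(x)\|^2-\|\Delta_0\phi(x)\|^2$ satisfies $\mathbb E\int J\,d\rho=0$. Hence
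$$a_{k+1}^2-a_k^2=\mathbb E\int J\,dm_k,\qquad m_k=P^{k\tau}(\cdot|X_0)-\rho .$$
The measure $|m_k|$ has mass at most $2^{1-k}$ and is dominated by $P^{k\tau}(\cdot|X_0)+\rho$. Also,
$$|J(x)|\le\|\Delta_0-\Delta_{-\tau}\|\big(\|\Delta_0\phi(x)\|+\|\Delta_{-\tau}\phi(x)\|\big).$$
The Cauchy–Schwarz inequality gives
$$a_{k+1}^2-a_k^2\le2^{(1-k)/2}D\,(a_k+a_{k+1}+2a_\infty).$$
Summing over $k\ge0$ yields $a_\infty^2\lesssim a_0^2+D(a_0+D+a_\infty)$, so $a_\infty\lesssim a_0+D$. Finally, $a_0\lesssim\omega$ by Lemma 4.1. ∎

### B.3. Proof of Lemma 4.3

*(Step 1) Three inequalities.* Let $M=1+4/\lambda^2$, so that $\log M\lesssim\Lambda$. Consider self-adjoint operators $S,R$ with spectra in $[1,M]$ such that $S-I$ and $R-I$ are trace class. With $\psi(s)=s\log s-s+1$, define
$$\mathcal D(S\|R)=\operatorname{Tr}\psi(S)-\operatorname{Tr}\psi(R)-\operatorname{Tr}[(S-R)\log R].$$
As in the proof of Klein's inequality, expand in the eigenpairs $(s_i,u_i)$ of $S$ and $(r_j,v_j)$ of $R$:
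$$\mathcal D(S\|R)=\sum_{i,j}\langle u_i,v_j\rangle^2\,r_j\psi(s_i/r_j),\qquad \|\sqrt S-\sqrt R\|^2=\sum_{i,j}\langle u_i,v_j\rangle^2(\sqrt{s_i}-\sqrt{r_j})^2 .$$
We have $\psi(x^2)=(x-1)^2+2x\psi(x)$ and $0\le\psi(x)\le(x-1)^2$. For $2\le x\le\sqrt M$, we also have $\psi(x^2)\le x^2\log M\le4(x-1)^2\log M$. Consequently,
$$\|\sqrt S-\sqrt R\|^2\le\mathcal D(S\|R)\lesssim\Lambda\|\sqrt S-\sqrt R\|^2. \tag{B.4}$$

The second inequality is due to Araki and Yamagami [1]. For bounded operators $B_0,B_1$ between Hilbert spaces,
$$\|(B_1^*B_1)^{1/2}-(B_0^*B_0)^{1/2}\|_{\rm HS}\le\sqrt2\,\|B_1-B_0\|_{\rm HS}. \tag{B.5}$$

Third, the bounds on $|m_k|$ in B.2 and Cauchy–Schwarz show that $P^{k\tau}$ has norm at most $2^{1-k/2}$ on mean-zero functions in $L_2(\rho)$. Since $P$ is self-adjoint, its norm there is at most $2^{-1/(2\tau)}\le1-1/(4\tau)$. Thus, for $X^*\sim\rho$ independent of the trajectory and any square-integrable Hilbert-valued $F$,
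$$\mathbb E\|F(X_0)-F(X^*)\|^2\le4\tau\,\mathbb E\|F(X_1)-F(X_0)\|^2. \tag{B.6}$$

*(Step 2) Entropy balance.* Define
$$\Sigma(X_0)=I+\omega^{-2}\mathbb E[\Delta_0^*\Delta_0|X_0],\qquad \Sigma_+=I+\omega^{-2}\mathbb E[\Delta_1^*\Delta_1|X_0,X_1].$$
Step 1 applies to these operators by (B.2), since $\omega^2\ge\lambda$. Stationarity gives $\mathbb E[\Sigma_+|X_1]=\Sigma(X_1)$. With $L=\log\Sigma(X_0)$, it follows that
$$\mathbb E\mathcal D(\Sigma_+\|\Sigma(X_1))=\mathbb E\mathcal D(\Sigma_+\|\Sigma(X_0))+\mathbb E\operatorname{Tr}[(\Sigma_+-\Sigma(X_0))L]. \tag{B.7}$$

Given $(X_0,X_1)$, let $B_jv=(v,\Delta_jv/\omega)$ for $j=0,1$. The second entry is viewed in the $\mathcal H$-valued $L_2$ space of the conditional law. Then $B_1^*B_1=\Sigma_+$, and $B_0^*B_0=\Sigma(X_0)$ by the Markov property. From (B.5) and Lemma 4.1,
$$\mathbb E\big\|\sqrt{\Sigma_+}-\sqrt{\Sigma(X_0)}\big\|^2\le2\omega^{-2}\eta^2\mathbb E\|G_0\|^2\lesssim\eta. \tag{B.8}$$
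By (B.4), the first term on the right of (B.7) is $O(\Lambda\eta)$.

*(Step 3) The linear term.* The last term of (B.7) equals
$$\omega^{-2}\Big(2\eta\,\mathbb E\langle\Delta_0L,\Pi G_0\rangle+\eta^2\,\mathbb E\langle(\Pi G_0)L,\Pi G_0\rangle\Big).$$
Its second part is $O(\Lambda\eta)$ by Lemma 4.1. Because $L$ commutes with $\Sigma(X_0)-I\succeq0$, every bounded $X_0$-measurable operator or vector $Q$ satisfies
$$\|\Delta_0LQ\|_{\mathbb P}\le(\log M)\,\|\Delta_0Q\|_{\mathbb P}. \tag{B.9}$$
Taking $Q=\phi_0$ and $Q=I$, and using Lemma 4.1, we get
$$\mathbb E\langle\Delta_0L,G_0\rangle=\mathbb E\langle\Delta_0L\phi_0,h_0\rangle-\lambda\mathbb E\langle\Delta_0L,U_0\rangle\lesssim\Lambda\omega^2 .$$

To account for the projection, write
$$(I-\Pi)(\Delta_0L)=-(I-Q_W)ZL+Q_W\Delta_0L(I-Q_V).$$
Since $\Delta_0(I-Q_V)=-Z(I-Q_V)$, (B.9) bounds the $\|\cdot\|_{\mathbb P}$ norm of this operator by $2\|Z\|\log M$. Hence
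$$|\mathbb E\langle\Delta_0L,(I-\Pi)G_0\rangle|\lesssim\Lambda\delta\|Z\|\le\Lambda\omega^2 .$$
The right side of (B.7) is therefore $O(\Lambda\eta)$.

*(Step 4) Conclusion.* By (B.4) and (B.8), $\mathbb E\|\sqrt{\Sigma(X_1)}-\sqrt{\Sigma(X_0)}\|^2\lesssim\Lambda\eta$. Applying (B.6) to $\sqrt\Sigma-I$ gives
$$
\begin{aligned}
\omega^{-2}\mathbb E\|\Delta_0\phi\|_0^2&\le\mathbb E\big\|\sqrt{\Sigma(X_0)}\,\phi(X^*)\big\|^2\\
&\le2\mathbb E\big\|\sqrt{\Sigma(X^*)}\,\phi(X^*)\big\|^2+2\mathbb E\big\|\sqrt{\Sigma(X_0)}-\sqrt{\Sigma(X^*)}\big\|^2\\
&\lesssim1+\omega^{-2}\mathbb E\|\Delta_0\phi_0\|^2+\eta\tau\Lambda .
\end{aligned}
$$
Lemma 4.1 completes the proof. ∎

### B.4. Proof of Theorem 4.4

*(Step 1) Stationary frozen solutions.* Since $\|\Delta_0\phi\|_0\le\|\Delta_0\|$, Lemmas 4.1 and 4.2 give $\mathbb E\|\Delta_0\phi\|_0^2\lesssim\omega^2A$. By (2.1) and Hölder's inequality,
$$\mathbb E\|\Delta_0\phi\|_\alpha^2\lesssim(\omega^2A)^{1-\alpha}(\omega^2/\lambda)^\alpha .$$
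Also, $\|Z\phi-\mu\|_\alpha^2\le\omega^2\lambda^{-\alpha}$ by (B.1). This proves the first bound for stationary frozen solutions. The second follows in the same way from Lemma 4.3, and the third is part of Lemma 4.1.

*(Step 2) Freezing the spans.* Let $V_\infty,W_\infty$ be the closures of the increasing unions of the spans. Define
$$\gamma_m=\limsup_t\Big(\|(Q_{V_\infty}-Q_{V_m})\phi_t\|_{\mathbb P}+\|(Q_{W_\infty}-Q_{W_m})\phi_{t+1}\|_{\mathbb P}\Big).$$
For a deterministic finite-rank orthogonal projection $Q$,
$$\|(Q_{V_\infty}-Q_{V_m})\phi_t\|\le\|(Q_{V_\infty}-Q_{V_m})Q\|+\|(I-Q)\phi_t\| .$$
The first term tends to zero boundedly and almost surely as $m\to\infty$. As $t\to\infty$, the mean square of the second tends to $\int\|(I-Q)\phi\|^2d\rho$, which can be made arbitrarily small. The same holds for $W$, so $\gamma_m\to0$.

For $t\ge m$, let $U_t^m$ follow the recursion frozen at $(V_m,W_m)$, starting from $U_m$. The map $\mathcal M_{u,v}(U)$ is a contraction in $U$ and is Lipschitz in $(u,v)$, uniformly on $\mathbb B$. Hence
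$$\limsup_t\|U_t-U_t^m\|_{\mathbb P}\le C\gamma_m,$$
where $C$ denotes a constant depending only on $\eta$ and $\lambda$.

The sparsification error is $\mathcal M_{\phi_t,\phi_{t+1}}(U)-\mathcal M_{u,v}(U)$, which is Lipschitz in $(U,u,v)$. Its norm is at most $\eta\delta$ for the actual iterates. For the frozen iterates, its limiting $\|\cdot\|_{\mathbb P}$ norm is therefore at most $\eta(\delta+C\gamma_m)$.

*(Step 3) Passing to the limit.* Condition on $\mathcal F_m$, and let $\delta_m$ be the value of $\|(I-\Pi)G_0\|_{\mathbb P}$ for the stationary solution frozen at $(V_m,W_m)$. Lemma 3.1(c) and dominated convergence give $\mathbb E\delta_m^2\le(\delta+C\gamma_m)^2$. They also show that the limiting errors of $U_t^m$ obey the bounds of Step 1, with $\delta^{2\beta/(1+\beta)}$ replaced by $\mathbb E\delta_m^{2\beta/(1+\beta)}$. By Jensen's inequality, the latter is at most $(\delta+C\gamma_m)^{2\beta/(1+\beta)}$. Let $m\to\infty$. ∎

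## Appendix C. Proof of Theorem 4.5

Each example has a finite state space and a feature map $\phi=(\phi^i)_i$ into $\ell_2$, with $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$. We identify $\mathcal H$ with the span of the vectors $\phi(x)$. Each coordinate function has $\|\phi^i\|_{\mathcal H}\le1$, and
$$\|\mu\|_\beta^2=\sum_i\|K\phi^i\|_\beta^2 .$$

Unless stated otherwise, the budgets are zero. By Lemma 3.1, we may then work with the stationary solution. A prime denotes the next time step.

For a coordinate function $g$, the corresponding coordinate of $U\phi$ is $\langle w,\phi\rangle$, where
$$w'=(1-\eta\lambda)w+\eta\,(g(X')-f)\,\phi(X),\qquad f=\langle w,\phi(X)\rangle. \tag{C.1}$$
It suffices to bound the error of this one coordinate from below.

### C.1. Two Examples Without Amplification

Both chains in this subsection are reversible and satisfy Assumption 3 for every $\tau\ge1$.

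*Regularization and sparsification.* On $\{0,1\}$, let $P(1|0)=1/3$ and $P(0|1)=1$, so that $\rho=(3/4,1/4)$. Given $\nu\in(0,1]$, put
$$\phi(0)=(a,0),\quad\phi(1)=(0,b),\qquad a=s\nu^{1/2},\quad b=s\nu^{\beta/2},\quad s^{2-2\beta}=\tfrac12 .$$
Here $\|F\|_\alpha^2=\sum_x\rho(x)^{1-\alpha}\kappa(x,x)^{-\alpha}\|F(x)\|^2$. Thus $\|\mu\|_\beta^2\le a^{-2\beta}b^2+b^{-2\beta}a^2\le1$.

Let $g$ be the second coordinate, so that $Kg(0)=b/3$. First take $\nu=\lambda$. The first entry $w_1$ of $w$ is nonnegative, and taking expectations in (C.1) gives $\lambda\mathbb Ew_1\le ab/4$. The mean prediction at state $0$ is $a\mathbb Ew_1\le b/4$. The squared error is therefore $\gtrsim a^{-2\alpha}b^2\gtrsim\lambda^{\beta-\alpha}$.

If $\delta>0$, take instead $\nu=\delta^{2/(1+\beta)}$ and $\varepsilon_t=\eta\delta$. State $1$ never occurs twice in a row, so $\|\phi_{t+1}\otimes\phi_t\|\le ab\le\delta$. No sample is ever stored, and $U_t=0$ for all $t$. The squared error is $\gtrsim\delta^{2(\beta-\alpha)/(1+\beta)}$.

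*Noise.* Let $N=\lceil1/\lambda\rceil$. Let the states $(j,\zeta,y)$ be independent and uniform on $\{1,\dots,N\}\times\{\pm1\}^2$. Put $\phi=(\zeta\mathbf e_j,y)/\sqrt2$, where $\mathbf e_j$ is a standard basis vector of $\mathbb R^N$. Then $\mu=0$. For $g=y/\sqrt2$ and $i\le N$, (C.1) reads
$$w_i'=\big(1-\eta\lambda-\tfrac\eta2\mathbf 1_{j=i}\big)w_i+\tfrac\eta2\mathbf 1_{j=i}\,\zeta\,(y'-yw_{N+1}).$$
The triple $(j,\zeta,y')$ is independent of $(w,y)$. Squaring gives
$$\mathbb Ew_i^2\ge(1-2\eta\lambda-\eta/N)\,\mathbb Ew_i^2+\eta^2/(4N),$$
so $\sum_{i\le N}\mathbb Ew_i^2\ge\eta/(12\lambda)$. The coordinates of $\phi$ are orthogonal in $L_2(\rho)$. The first $N$ are eigenfunctions of $T$, with eigenvalue and squared norm $1/(2N)\ge\lambda/4$. The mean-square error is thus $\gtrsim\eta\lambda^{-\alpha}$.

These examples give the sparsification term. They also prove the theorem whenever $A$, respectively $A_{\rm rev}$, is bounded by a constant.

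### C.2. The Amplified Example

In this subsection $\omega^2=\lambda^\beta+\eta$, and $A_*$ stands for $A$ or $A_{\rm rev}$.

*(Step 1) Rescaling.* Plain SOGD with features $s\phi$ and parameters $(\eta,\lambda)$ has the same iterates as with features $\phi$ and parameters $(s^2\eta,\lambda/s^2)$. Passing from $\phi$ to $s\phi$ multiplies both $\|\mu\|_\alpha$ and the error norm by $s^{1-\alpha}$.

It therefore suffices to construct an example with $\|\phi\|^2\le5$ and $\|\mu\|_\beta\le B(\beta)$, under the conditions
$$\eta\le\eta_0,\qquad\lambda\le1,\qquad\eta\tau\ge1, \tag{C.2}$$
where $\eta_0\le1/20$ is a small absolute constant. Indeed, choose $s=s(\beta)$ with $s^2\le\eta_0$ and $B(\beta)s^{1-\beta}\le1$. If $(s^2\eta,\lambda/s^2)$ satisfies (C.2), rescaling gives an admissible example and changes the bound by a constant factor. Otherwise $A_*\le(1+s^{-2})^2$, and C.1 applies.

Assume (C.2) from now on. Set $c_0=1/30000$, $c_1=c_0/12$ and $c_2=c_0c_1/400$.

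*(Step 2) The fast chain.* We choose a reversible chain $Y$, a feature vector $\Phi(Y)$ with first coordinate $g$, and a function $z$, such that $Kg=\gamma z$ for some $0\le\gamma\le\lambda^{\beta/2}$.

**Case M: $\lambda^\beta\ge\eta$.** Let $Y=(g,z)\in\{\pm1\}^2$ have transition probabilities
$$\tfrac14\big(1+\gamma(zg'+gz')\big),\qquad\gamma=\lambda^{\beta/2}/4,$$
and let $\Phi=g$. Then $Kg=\gamma z$, $Kz=\gamma g$ and $K(gz)=0$. Every transition probability is at least $1/8$, so the distance to stationarity after $\tau$ steps is at most $2^{-\tau}\le1/8$.

**Case N: $\lambda^\beta<\eta$.** Choose an even $N=2n\ge6$ with $N\sqrt\eta\in[1/400,1/200]$, which is possible for small $\eta_0$. Let $Y$ be the simple random walk on $\{1,\dots,N\}$ that holds with probability $1/2$ at each endpoint. Its eigenfunctions and eigenvalues are
$$\psi_k(j)=\cos\big(\pi k(j-\tfrac12)/N\big),\qquad \ell_k=\cos(\pi k/N),\qquad0\le k<N .$$
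The eigenfunctions are orthogonal, with $\mathbb E\psi_k^2=1/2$ for $k\ge1$. Put
$$g=\psi_n,\qquad\chi=\psi_{n-1},\qquad z=\psi_{n-2},\qquad\Phi=(g,\chi).$$
Then $Kg=0$, so $\gamma=0$, and $K\chi=\sin(\pi/N)\chi$. Since $\tau\ge200^2N^2$, the distance to stationarity after $\tau$ steps is at most
$$\sum_{k=1}^{N-1}|\ell_k|^\tau\le2\sum_{k\ge1}e^{-\pi^2k^2\tau/(2N^2)}\le\tfrac18 .$$

*(Step 3) The slow chain.* Put $R=c_2\sqrt{\lambda A_*}\le c_2$. We choose a chain $S$ and an angle $\vartheta=\vartheta(S)$ with symmetric stationary law. Write
$$\bar s=\mathbb E[\sin(\vartheta'-\vartheta)|S],\qquad\bar c=\mathbb E[1-\cos(\vartheta'-\vartheta)|S].$$
We need distance to stationarity at most $1/8$ after $\tau$ steps, together with
$$\|\bar s\|_{\mathbb P}\le5c_2\eta\sqrt\lambda,\quad\|\bar c\|_{\mathbb P}\le6c_2\eta\lambda,\quad\|\vartheta\|_{\mathbb P}\le c_2,\quad\sigma:=\mathbb E\sin^2\vartheta\gtrsim\lambda A_*. \tag{C.3}$$

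In the reversible case, let $S\in\{\pm1\}$ be redrawn uniformly with probability $3/\tau$ at each step, and let $\vartheta=RS$. The distance after $\tau$ steps is at most $e^{-3}$. We have $|\bar s|\le3R/\tau$ and $\bar c\le3R^2/\tau$. Now (C.3) follows from $A_{\rm rev}\le2\eta\tau$ and $1/\tau\le\eta$.

In the general case, let $S_t=(b_t,\dots,b_{t-\tau+1})$ hold the last $\tau$ terms of a sequence of independent uniform signs. This chain is exactly stationary after $\tau$ steps. Put
$$\vartheta_t=R\,\tau^{-3/2}\sum_{j=0}^{\tau-1}\min\{j,\tau-j\}\,b_{t-j}.$$
The weights $\min\{j,\tau-j\}$ vanish at $j=0,\tau$ and change by at most one at each step. Hence
$$\|\vartheta'-\vartheta\|_{\mathbb P}\le R/\tau\le2c_2\eta\sqrt\lambda,\qquad R^2/16\le\mathbb E\vartheta^2\le R^2 .$$
Any linear combination $\Xi$ of independent uniform signs has $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2$. Together with $1-\cos x\le x^2/2$ and $\sin^2x\ge x^2-x^4/3$, this gives (C.3).

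*(Step 4) The features.* Let $X=(Y,S,\zeta)$ have independent components, where $\zeta_t$ is a sequence of independent uniform signs. This chain satisfies Assumption 3, and it is reversible when $S$ is.

Write $\mathbf e=(\cos\vartheta,\sin\vartheta)$, $\mathbf e^\perp=(-\sin\vartheta,\cos\vartheta)$ and $\theta=c_1\sqrt\lambda$. Define
$$\phi=\big(\ \Phi(Y),\ \ \zeta\mathbf e+\theta z\,\mathbf e^\perp,\ \ \theta\Psi(Y,S)\ \big).$$
The coordinates of $\Psi$ are $2^{-k-1}K^kF$, for $k\ge0$ and $F\in\{z,\ z\cos\vartheta,\ z\sin\vartheta\}$. They are included to ensure the source condition. We have $\|\Psi\|\le1$ and $\|\phi\|^2\le5$.

We bound $\|K\phi^i\|_\beta$ by (2.1):

- Since $\|z\|_{\mathcal H}\le2/\theta$, we have $\|Kg\|_\beta\le\gamma(2/\theta)^\beta\le(2/c_1)^\beta$. In Case N, $\|K\chi\|_\beta\le1$.
- $K$ maps each of the two middle coordinates to $\pm4$ times a coordinate of $\theta\Psi$, which has $\beta$-norm at most $4$.
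- $K$ maps $\theta2^{-k-1}K^kF$ to twice the next coordinate, which has $\beta$-norm at most $2\cdot2^{-k(1-\beta)}$.

These bounds are square-summable, so $\|\mu\|_\beta\le B(\beta)$.

*(Step 5) Energy.* Consider (C.1) for the coordinate $g$, and put $h=\gamma z-f$. Stationarity of $\mathbb E\|w\|^2$ gives
$$0\le2\mathbb E[fh]-2\lambda\mathbb E\|w\|^2+\eta\big(5+10\,\mathbb Eh^2+2\lambda^2\mathbb E\|w\|^2\big).$$
Since $2fh\le\gamma^2-h^2$ and $\eta\le1/20$,
$$\mathbb Eh^2+\lambda\mathbb E\|w\|^2\le2\gamma^2+10\eta\le16\omega^2. \tag{C.4}$$

Split $w=(a,u,v)$ according to the three blocks of $\phi$, and put $p=\langle u,\mathbf e\rangle$ and $q=\langle u,\mathbf e^\perp\rangle$. Then
$$h=\gamma z-\langle a,\Phi\rangle-\zeta p-d,\qquad d=\theta\big(zq+\langle v,\Psi\rangle\big). \tag{C.5}$$
The vector $w_t$ is a function of $Y_t$ and the states before time $t$. Hence $\zeta$ is independent of $(w,Y,S)$, and $\zeta p$ is orthogonal to the other terms of $h$. By (C.4),
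$$\|p\|_{\mathbb P}\le4\omega,\qquad\|q\|_{\mathbb P}\le\|w\|_{\mathbb P}\le4\omega/\sqrt\lambda,\qquad\|d\|_{\mathbb P}\le6c_1\omega. \tag{C.6}$$

*(Step 6) The residual is correlated with $z$.* We claim that
$$\big|\gamma\,\mathbb Ez^2-\mathbb E[z\langle a,\Phi\rangle]\big|\ge c_0\omega. \tag{C.7}$$

In Case M, $a'=(1-\eta\lambda)a-\eta fg+\eta g'g$. Multiply by $g'z'$ and use $K(gz)=0$. This gives $\mathbb E[agz]=\eta\mathbb E[gz']=\eta\gamma$. The left side of (C.7) is $(1-\eta)\gamma\ge c_0\omega$.

In Case N, multiply the recursion for $a_i$ by $\psi_k(Y')$, where $1\le k<N$. Stationarity and reversibility of $Y$ give
$$\mathbb E[a_i\psi_k]=\frac{\eta\,\mathbb E[(K\Phi_i)\,g\,\psi_k]-\eta\,\ell_k\,\mathbb E[f\Phi_i\psi_k]}{1-(1-\eta\lambda)\ell_k}. \tag{C.8}$$
The denominator is at least $2/N^2$, and for $k=1$ it is at most $6/N^2$. The product formula for cosines gives $g\chi=\frac12(\psi_1+\psi_{N-1})$ and
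$$\mathbb E[z\langle a,\Phi\rangle]=\tfrac12\mathbb E\big[a_1(\psi_2+\psi_{N-2})+a_2(\psi_1+\psi_{N-3})\big].$$

Among these four terms, the first expectation in the numerator of (C.8) is nonzero only for $a_2\psi_1$. There it equals $\frac14\sin(\pi/N)\ge1/(2N)$. The second expectation is always at most $\|f\|_{\mathbb P}=\|h\|_{\mathbb P}\le4\sqrt\eta$ in absolute value, by (C.4) with $\gamma=0$. With $x=N\sqrt\eta\in[1/400,1/200]$, we obtain
$$\mathbb E[z\langle a,\Phi\rangle]\ge\frac{\eta N}{24}-4\eta^{3/2}N^2=\sqrt\eta\,x\Big(\frac1{24}-4x\Big)\ge\frac{\sqrt\eta}{20000}\ge c_0\omega .$$

This proves (C.7). By (C.5) and (C.6), in both cases
$$|\mathbb E[zh]|\ge(c_0-6c_1)\,\omega=c_0\omega/2. \tag{C.9}$$

*(Step 7) The coefficient survives the rotation.* Put $r=g(Y')-f$. From (C.1),
$$q'=\big[(1-\eta\lambda)q+\eta\theta zr\big]\cos(\vartheta'-\vartheta)-\big[(1-\eta\lambda)p+\eta\zeta r\big]\sin(\vartheta'-\vartheta).$$
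Given the trajectory up to the current time, $r$ and $\vartheta'$ are independent, and $r$ has mean $h$. Since $\mathbb Eq'=\mathbb Eq$,
$$\eta\lambda\,\mathbb Eq-\eta\theta\,\mathbb E[zh]=-\mathbb E\big[\big((1-\eta\lambda)q+\eta\theta zh\big)\bar c\big]-\mathbb E\big[\big((1-\eta\lambda)p+\eta\zeta h\big)\bar s\big].$$
By (C.3), (C.4) and (C.6), the right side has absolute value at most
$$\frac{8\omega}{\sqrt\lambda}\cdot6c_2\eta\lambda+8\omega\cdot5c_2\eta\sqrt\lambda=88\,c_2\,\eta\sqrt\lambda\,\omega .$$

Let $\bar u_2$ be the mean of the second entry of $u$. Since $\|\mathbf e^\perp-(0,1)\|\le|\vartheta|$, we have $|\bar u_2-\mathbb Eq|\le4c_2\omega/\sqrt\lambda$. Combining these bounds with (C.9) gives
$$|\bar u_2|\ge\Big(\frac{c_0c_1}2-92c_2\Big)\frac{\omega}{\sqrt\lambda}\ge\frac{c_0c_1}4\,\frac\omega{\sqrt\lambda}. \tag{C.10}$$

*(Step 8) The norm of the bias.* Let $F=\langle\mathbb Ew,\phi\rangle-Kg$, and test it against $J=\zeta\sin\vartheta$. By the symmetry of $\vartheta$ and $\zeta$, the vector $\mathbb E[J\phi]$ has a single nonzero entry. It is the second entry of the middle block, and it equals $\sigma$. Therefore, in $L_2(\rho)$,
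$$\langle F,J\rangle=\bar u_2\sigma,\qquad\langle J,J\rangle=\sigma,\qquad\langle J,TJ\rangle=\|\mathbb E[J\phi]\|^2=\sigma^2 .$$
Hölder's inequality gives $\langle J,T^\alpha J\rangle\le\sigma^{1+\alpha}$, and Cauchy–Schwarz gives $\langle F,J\rangle^2\le\|F\|_\alpha^2\langle J,T^\alpha J\rangle$. By (C.3) and (C.10),
$$\|(\mathbb EU)\phi-\mu\|_\alpha^2\ge\|F\|_\alpha^2\ge\bar u_2^2\,\sigma^{1-\alpha}\gtrsim\omega^2\lambda^{-\alpha}A_*^{1-\alpha}.$$

By Lemma 3.1, the means of the iterates converge to $\mathbb EU$, and so do the means of their running averages. Jensen's inequality turns the bound on the bias into a bound on both mean-square errors. ∎
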